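# ω-Bisection in the Conical Algorithm without Strict Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno and Ishihama proved that the conical algorithm with ω-bisection converges when the objective function is strictly concave. We show by an example that their rule can fail without strictness. Changing only the choice of the edge to be split, we then obtain an ω-bisection rule that converges for every concave function under the usual assumptions on its level set, with an explicit bound on the depth of the search tree. For a second rule, the depth is polylogarithmic in the reciprocal of the tolerance, provided that the function is quadratic on the initial cone, or smooth and strongly concave, and that its value at the starting vertex exceeds the target level.

**Key words:** Global optimization, concave minimization, conical algorithm, ω-bisection, depth bound.

## 1 Introduction

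The conical algorithm, which goes back to Tuy [12], minimizes a concave function over a polytope by partitioning the polytope with cones and solving a linear program on each. Its behavior depends on how the cones are subdivided. Exhaustive bisection [11] converges, but it ignores the solution $\boldsymbol\omega$ of the linear program. The *ω-subdivision* rule splits a cone along $\boldsymbol\omega$ and was proved convergent by Jaumard and Meyer [3, 4] and by Locatelli [9]. However, it may create $n$ subcones at once in dimension $n$.

The *ω-bisection* rule cuts a cone into just two pieces by a hyperplane through $\boldsymbol\omega$. It was introduced for the simplicial algorithm by Kuno and Buckland [6], and for the conical algorithm by Kuno and Ishihama [7]. The convergence theorem of [7] (Theorem 5.4 and Corollary 5.5) requires a *strictly* concave objective function. This excludes piecewise linear functions and problems with linear variables, among them the test problems of [7] itself. The later extension to ω-$k$-section [8] also concerns the strict case, and [5] develops a modification of ω-subdivision. As far as we know, it has not been decided whether strictness is needed, and no bound on the depth of the search tree has been given for ω-bisection.

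We show that the rule of [7] can run forever on a function that is quadratic on the initial cone. Our main result is that a different choice of the edge, with the same linear programs and the same splitting formula, removes the strictness assumption altogether. The proof rests on an elementary inequality between the bounds of nested cones, and it is quantitative.

Section 2 fixes the problem, the assumptions and the algorithm. Section 3 proves the inequality just mentioned, and replaces the lower limit in Theorem 4.1 of [7] by a limit. Section 4 gives the counterexample. In Section 5 we introduce *labelled ω-bisection* and prove its convergence. Section 6 derives sharper depth bounds for *anchored ω-bisection*, either under a curvature condition or after a perturbation of the function. Section 7 states what remains open.

## 2 The feasibility problem and ω-bisection

Let $f$ be a concave function on a convex set $S\subset\mathbb R^n$, and let $C(\alpha)=\{\mathbf x\in S\mid f(\mathbf x)\ge\alpha\}$. Let $D\subset\operatorname{int}S$ be a polytope with nonempty interior. As explained in [7, Section 2], minimizing $f$ over $D$ within a tolerance $\varepsilon\ge0$ reduces to finitely many problems of the form

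$$\text{(DC)}:\ \text{find a point of } D\setminus C(\alpha),\ \text{or certify that } D\subset C(\gamma),\quad\text{where }\gamma=\alpha-\varepsilon .$$

We work in the setting of [7]. The origin is a nondegenerate vertex of $D$ with $f(\mathbf 0)>\gamma$, and

$$D=M\cap\Lambda,\qquad M=\{\mathbf x\mid \mathbf A\mathbf x\le\mathbf b\},\quad \mathbf b>\mathbf 0,$$

where $\Lambda$ is a cone with $n$ linearly independent generators. The set $C=C(\gamma)$ is compact, and $f=\gamma$ on its boundary. This holds, for instance, if $S=\mathbb R^n$ and $C$ is bounded. We may also assume that $f(\mathbf 0)\ge\alpha$, since otherwise the origin solves (DC).

Choose $r,R,r_M>0$ so that $C$ lies between the balls of radii $r$ and $R$ about the origin, and $M$ contains the ball of radius $r_M$. The gauge

$$g(\mathbf x)=\inf\{\theta>0\mid \mathbf x\in\theta C\}$$

is sublinear and satisfies $\|\mathbf x\|/R\le g(\mathbf x)\le\|\mathbf x\|/r$. The *γ-extension* of $\mathbf x\ne\mathbf 0$ is $\operatorname{ext}(\mathbf x)=\mathbf x/g(\mathbf x)$.

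Wherever the letter $L$ appears, $f$ is assumed to be $L$-Lipschitz on $C$. Such an $L$ exists whenever $C\subset\operatorname{int}S$. Since $\mathbf x=g(\mathbf x)\operatorname{ext}(\mathbf x)$, concavity and the Lipschitz property give

$$(f(\mathbf 0)-\gamma)(1-g(\mathbf x))\le f(\mathbf x)-\gamma\le LR\,(1-g(\mathbf x)),\qquad \mathbf x\in C. \tag{1}$$

### Bounding and branching

Every cone in the algorithm is spanned by the columns of an invertible matrix $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_n]$ with $g(\mathbf q_j)=1$. With $\mathbf e$ the all-ones row vector, the algorithm computes an arbitrary optimal solution $\boldsymbol\lambda$ of

$$\zeta=\max\{\mathbf e\boldsymbol\lambda\mid \mathbf A\mathbf Q\boldsymbol\lambda\le\mathbf b,\ \boldsymbol\lambda\ge\mathbf 0\} \tag{2}$$

and puts $\boldsymbol\omega=\mathbf Q\boldsymbol\lambda$. If $f(\boldsymbol\omega)<\alpha$, it stops with the solution $\boldsymbol\omega$. Otherwise, if $\zeta\le1$, the part of $D$ in the cone lies in $C$, and the cone is discarded. All other cones are stored. A stored cone with the largest $\zeta$ is subdivided next. If none is left, then $D\subset C$.

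For a cone to be subdivided, let

$$w_j=\lambda_j/\zeta,\qquad J=\{j\mid w_j>0\},\qquad \boldsymbol\eta=\sum_{j\in J} w_j\mathbf q_j=\boldsymbol\omega/\zeta,\qquad \Delta=1-g(\boldsymbol\eta).$$

The weights $w_j$ sum to one. We call $\Delta$ the *gap* of the cone. Since $\zeta>1$ and $g(\boldsymbol\omega)\le1$, we have

$$\Delta\ge\max\{1-g(\boldsymbol\omega),\ 1-1/\zeta\}>0, \tag{3}$$

and in particular $|J|\ge2$.

A subdivision rule selects a convex combination $\mathbf y$ of the $\mathbf q_j$, $j\in J$. For each column with a positive coefficient in $\mathbf y$, one child is formed by replacing that column with $\operatorname{ext}(\mathbf y)$. The choice $\mathbf y=\boldsymbol\eta$ is ω-subdivision. By an *ω-bisection rule* we mean one that selects two indices $s,t\in J$ and takes

$$\mathbf y=\mathbf y_{st}=(w_s\mathbf q_s+w_t\mathbf q_t)/(w_s+w_t). \tag{4}$$

The rule of Kuno and Ishihama selects a pair that maximizes

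$$\delta_{st}=\|\mathbf q_s-\mathbf q_t\|\,\min\{\lambda_s,\lambda_t\}/(\lambda_s+\lambda_t). \tag{5}$$

## 3 Descent of the bounds along nested cones

A *chain* is a finite or infinite sequence $\Lambda=\Lambda_1\supset\Lambda_2\supset\cdots$ of subdivided cones, each a child of its predecessor. The *depth* of the search tree is the supremum of the lengths of its chains. We attach the index $k$ to the data of $\Lambda_k$, call its subdivision *step $k$*, and write

$$h_k(\mathbf x)=\mathbf e\mathbf Q_k^{-1}\mathbf x .$$

Thus $\zeta_k$ is the maximum of $h_k$ on $M\cap\Lambda_k$. The results of this section hold for every subdivision rule of Section 2.

**Lemma 3.1.** *Let $k\le l$. Then $g\le h_l\le h_k$ on $\Lambda_l$, and*

$$\frac{\zeta_k}{\zeta_l}\ \ge\ 1+\sum_{j=1}^n w_j^l\,\bigl(h_k(\mathbf q_j^l)-1\bigr), \tag{6}$$

*where every term of the sum is nonnegative.*

*Proof.* Sublinearity and $g(\mathbf q_j^k)=1$ give $g\le h_k$ on $\Lambda_k$ for every $k$. Hence $h_k(\mathbf q_j^l)\ge1=h_l(\mathbf q_j^l)$ for all $j$, and so $h_k\ge h_l$ on $\Lambda_l$. Since $\boldsymbol\omega^l\in M\cap\Lambda_k$, we have $\zeta_k\ge h_k(\boldsymbol\omega^l)=\zeta_l\sum_j w_j^lh_k(\mathbf q_j^l)$. □

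Inequality (6) refines the monotonicity of $\zeta_k$ proved in [7, Lemma 3.3]. It says that the bound must drop when a generator lying well beyond an earlier cut receives a substantial weight.

The next lemma is the pseudo-nonsingularity of [7, Theorem 3.4]. The use of a hyperplane supporting the whole polytope is due to Jaumard and Meyer [4]. Put

$$B=\zeta_1R/r_M .$$

**Lemma 3.2.** *For each $k$ there is a row vector $\boldsymbol\pi^k$ with $\|\boldsymbol\pi^k\|\le B/R$ such that $\boldsymbol\pi^k\mathbf q_j^k\ge1$ for all $j$, with equality for $j\in J_k$.*

*Proof.* Let $\boldsymbol\pi^k=\boldsymbol\mu\mathbf A$, where $\boldsymbol\mu$ is an optimal dual solution of (2). Dual feasibility gives the inequalities, and complementary slackness gives the equalities. On $M$ we have $\boldsymbol\pi^k\mathbf x\le\boldsymbol\mu\mathbf b=\zeta_k\le\zeta_1$, and hence $r_M\|\boldsymbol\pi^k\|\le\zeta_1$. □

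Theorem 4.1 of [7] states that $\liminf_k\|\operatorname{ext}(\mathbf y^k)-\mathbf y^k\|=0$ along every infinite chain. Applying its separation argument to one column at a time gives more.

**Theorem 3.3.** *For each $\sigma>0$, an infinite chain has at most $n(1+2B/\sigma)^n$ steps with $1-g(\mathbf y^k)\ge\sigma$. In particular,*

$$\lim_{k\to\infty}\|\operatorname{ext}(\mathbf y^k)-\mathbf y^k\|=0 .$$

*Proof.* Let $k<k'$ be two such steps at which the same column $j$ is replaced. Let $l\le k'$ be the first step after $k$ that replaces this column. Then $j\in J_l$ and $\mathbf q_j^l=\operatorname{ext}(\mathbf y^k)$. The two lemmas give

$$\boldsymbol\pi^l\mathbf y^k=g(\mathbf y^k)\le1-\sigma,\qquad \boldsymbol\pi^l\mathbf y^{k'}\ge h_l(\mathbf y^{k'})\ge h_{k'}(\mathbf y^{k'})=1 .$$

Thus $\|\mathbf y^k-\mathbf y^{k'}\|\ge\sigma R/B$. By comparing volumes, a ball of radius $R$ contains at most $(1+2B/\sigma)^n$ points with this separation. There are $n$ columns, which proves the count. The limit follows from $\|\operatorname{ext}(\mathbf y^k)-\mathbf y^k\|\le R(1-g(\mathbf y^k))$. □

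Theorem 3.3 controls the splitting point $\mathbf y^k$, whereas convergence requires control of $\boldsymbol\eta^k$. The next section shows that, under rule (5), the former does not imply the latter.

## 4 Failure of the original rule

**Theorem 4.1.** *There are a concave function $f$ on $\mathbb R^9$ with compact upper level sets and a polytope $D=M\cap\Lambda$ such that the following hold for $\gamma=-1$ and every $\varepsilon\in[0,0.01]$.*

*(i) The function $f$ is quadratic on $\Lambda$, and $f>\alpha$ on $D$.*

*(ii) Rule (5) produces an infinite nested sequence of cones with $\zeta>1$. On each of them, both the optimal solution of (2) and the maximizing pair in (5) are unique.*

*Consequently, the algorithm with rule (5) does not terminate, and no accumulation point of its points $\boldsymbol\omega$ has the value $\alpha$.*

*Proof.* Divide $\mathbf x\in\mathbb R^9$ into three blocks $(a_i,b_i,z_i)$, with $i$ taken modulo 3, and let

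$$f(\mathbf x)=-\sum_{i}\bigl[(|a_i|+|b_i|)^2+z_i^2\bigr].$$

The vectors $\mathbf p=(\tfrac{13}{14},\tfrac1{14})$ and $\mathbf p'=(\tfrac{13}{21},\tfrac8{21})$ satisfy

$$\mathbf p=\tfrac3{16}\mathbf p'+\tfrac{13}{16}(1,0),\qquad \mathbf p'=\tfrac23\mathbf p+\tfrac13(0,1). \tag{7}$$

Let $\hat{\mathbf x}\in\mathbb R^6$ collect the pairs $(a_i,b_i)$. Let $\mathbf v^i\in\mathbb R^6$ equal $0.99\,\mathbf p$ in block $i$, $0.01\,\mathbf p'$ in block $i-1$, and zero in block $i+1$. Define

$$M=\{\mathbf x\mid \hat{\mathbf x}\le\mathbf v\ \text{ for some }\mathbf v\in\operatorname{conv}\{\mathbf v^1,\mathbf v^2,\mathbf v^3\}\}.$$

This is a polyhedron. It contains the origin in its interior, because the average of the $\mathbf v^i$ is positive.

We consider cones that have three generators in each block, namely $(1,0,0)$, $(0,1,0)$ and

$$(\mathbf p^*,u)/\sqrt{1+u^2},\qquad \mathbf p^*\in\{\mathbf p,\mathbf p'\},\quad 0<u\le0.08 .$$

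All of them have $f=-1$. Define two families of such cones by the directions of their third generators:

| cone | block $i$ | block $i+1$ | block $i-1$ |
|---|---|---|---|
| $\mathcal A(i,u)$ | $(\mathbf p',u)$ | $(\mathbf p',u/2)$ | $(\mathbf p,3u/8)$ |
| $\mathcal B(i,u)$ | $(\mathbf p',u)$ | $(\mathbf p',u/2)$ | $(\mathbf p',u/4)$ |

Take $\Lambda=\mathcal A(1,0.08)$.

(i) On $\Lambda$ we have $a_i,b_i\ge0$ and $0\le z_i\le0.08(a_i+b_i)$. So $f$ is quadratic there, and $D$ is bounded. On $D$, monotonicity and convexity give $\sum_i(a_i+b_i)^2\le0.99^2+0.01^2=0.9802$. Hence $f\ge-1.0064\cdot0.9802>-0.99\ge\alpha$ on $D$.

(ii) We first solve (2). Consider a block with third direction $(\mathbf p^*,u)$. Its points are $(a,b,\xi u)$, where $\xi\ge0$ and $\xi\mathbf p^*\le(a,b)$. Such a point contributes $a+b+\xi c(u)$ to the objective function, where

$$c(u)=\sqrt{1+u^2}-1,\qquad 0.49u^2\le c(u)\le0.5u^2 .$$

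For given $(a,b)$, the unique best choice is $\xi(a,b)=\min\{a/p_1^*,\,b/p_2^*\}$. The resulting value is strictly increasing in $a$ and in $b$. Therefore every optimal solution has $\hat{\mathbf x}=\sum_j\beta_j\mathbf v^j$ for some convex weights $\beta_j$.

Each block of this vector lies in the cone spanned by $\mathbf p$ and $\mathbf p'$, and $\xi$ is linear on that cone. Indeed, for $\mathbf p^*=\mathbf p$ it equals $a/p_1$, with $\xi(\mathbf p)=1$ and $\xi(\mathbf p')=2/3$. For $\mathbf p^*=\mathbf p'$ it equals $b/p_2'$, with $\xi(\mathbf p)=3/16$ and $\xi(\mathbf p')=1$. The objective value is thus $1+\sum_j\beta_jV_j$, where on both $\mathcal A(i,u)$ and $\mathcal B(i,u)$

$$\begin{aligned}
V_i&\ge0.99\cdot\tfrac3{16}\,c(u)>0.09u^2,\\
V_{i+1}&=0.99\cdot\tfrac3{16}\,c(u/2)+0.01\,c(u)<0.03u^2,\\
V_{i-1}&\le0.99\,c(3u/8)+0.01\,c(u/2)<0.08u^2 .
\end{aligned}$$

Hence the optimal solution is unique, $\hat{\boldsymbol\omega}=\mathbf v^i$, and $\zeta>1$.

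By (7), the positive components of $\boldsymbol\lambda$ are as follows, with factors $\theta,\theta',\theta''\in(1,1.004)$.

- In block $i$, the generator $(1,0,0)$ has weight $0.99\cdot\frac{13}{16}$, and the third generator has weight $0.99\cdot\frac3{16}\theta$.
- In block $i-1$ of $\mathcal A(i,u)$, the generator $(0,1,0)$ has weight $0.01\cdot\frac13$, and the third generator has weight $0.01\cdot\frac23\theta'$.
- In block $i-1$ of $\mathcal B(i,u)$, only the third generator has positive weight, namely $0.01\,\theta''$.

We now evaluate (5). For the pair in block $i$, the distance lies in $(0.53,0.55)$ and the weight ratio in $(0.18,0.19)$, so $0.09<\delta<0.11$. For the pair in block $i-1$ of $\mathcal A(i,u)$, the distance is at least $13/14$ and the ratio at least $0.33$, so $\delta>0.3$. Generators in different blocks are orthogonal and have norm at most one, so every mixed pair has $\delta\le\sqrt2\cdot0.0101/0.185<0.08$.

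On $\mathcal A(i,u)$, the rule therefore selects the pair in block $i-1$. The point $\mathbf y$ is a multiple of that block of $\boldsymbol\omega$, which is $0.01(\mathbf p',u/4)$. Hence $\mathcal B(i,u)$ is a child. On $\mathcal B(i,u)$, the rule selects the pair in block $i$, and $\mathbf y$ is a multiple of $(\mathbf p,3u/16)$. Hence $\mathcal A(i+1,u/2)$ is a child. These two steps repeat forever, which proves (ii).

By (i), the algorithm never finds a point with $f<\alpha$, and $f\neq\alpha$ at every accumulation point. By (ii), it never runs out of cones. □

For related counterexamples, concerning the exhaustivity of simplicial partitions, see Dickinson [2].

## 5 Conical algorithm based on labelled ω-bisection

In the example, the gap arises from generators in different blocks, but rule (5) keeps recombining generators within a block. To prevent this, we record which generators have already been combined.

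### Labelled ω-bisection rule

For a cone to be subdivided and a set $I\subset J$, let

$$\Gamma(I)=\sum_{j\in I}w_j-g\Bigl(\sum_{j\in I}w_j\mathbf q_j\Bigr),$$

so that $\Gamma(J)=\Delta$. Order $J$ by nonincreasing weight. The *core* of the cone is the shortest initial segment $I$ with $\Gamma(I)\ge\Delta/2$. Finding it takes at most $n$ computations of a γ-extension.

Each column $\mathbf q_j$ carries a *label* $E_j\subset\{1,\dots,n\}$. In the initial cone, $E_j=\{j\}$. Two labels are *comparable* if one contains the other. A cone with core $I$ is subdivided as follows.

(a) If the labels $E_j$, $j\in I$, are pairwise comparable, *reset* all labels to $E_j=\{j\}$, $j=1,\dots,n$.

(b) Select any $s,t\in I$ whose labels are not comparable, and split the cone at the point (4).

(c) In both children, give the new column the label $E_s\cup E_t$. The other columns keep their labels.

Lemma 5.2 below shows that (b) is always possible. The choice in (b) is free, so one may still maximize (5) among the admissible pairs. Selection rules that use the history of the computation are familiar from the simplex method [1]. The bookkeeping in Lemma 5.3 resembles the usual estimates for positive entries of products of stochastic matrices [10].

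Let $K=1+R/r$. The following bound is the central result of the paper.

**Theorem 5.1.** *Let $\Lambda_1\supset\cdots\supset\Lambda_N$ be a chain generated by labelled ω-bisection, with $\Delta_k\ge\sigma>0$ for all $k$. Then*

$$N\le n^2\left(1+\frac{4(2nK)^n\ln\zeta_1}{\sigma^{\,n+1}}\right). \tag{8}$$

The proof uses two lemmas.

**Lemma 5.2.** *The core $I$ has at least two elements, and $w_j\ge\Delta/(2nK)$ for every $j\in I$.*

*Proof.* Since $\Gamma$ vanishes on singletons and $\Delta>0$, we have $|I|\ge2$. Let $t$ be the last element of $I$, and let $I'=I\setminus\{t\}$. Then $\Gamma(I')<\Delta/2$. By sublinearity and $g(-\mathbf q_j)\le R/r$,

$$\Delta/2<\Gamma(J)-\Gamma(I')\le\sum_{j\in J\setminus I'}w_j\bigl(1+g(-\mathbf q_j)\bigr)\le nKw_t .$$

The claim follows because $w_t$ is the smallest weight in $I$. □

For the chain of Theorem 5.1, put $\tau=\sigma/(2nK)<1$. Call an index $k$ *initial* if $k=1$ or the labels are reset at step $k$.

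**Lemma 5.3.** *Let $k<l\le N$, where $k$ is initial and no index strictly between $k$ and $l$ is initial. Then $l-k\le n(n-1)$. If $l$ is also initial, then*

$$\zeta_k/\zeta_l\ge1+\tau^n\sigma/2 .$$

*Proof.* At each of the steps $k,\dots,l-1$, the new label $E_s\cup E_t$ is strictly larger than both $E_s$ and $E_t$. So $\sum_j|E_j|$ increases at each step, whichever child is taken. This sum starts at $n$ and cannot exceed $n^2$, which proves the first assertion.

We claim that the following property holds from step $k$ until $\Lambda_l$ is reached, before any reset at step $l$.

(∗) *For each current column $\mathbf q_j$, the vector $\mathbf Q_k^{-1}\mathbf q_j$ has support $E_j$, and its nonzero entries are at least $\tau^{|E_j|-1}$.*

This is true of $\mathbf Q_k$ with singleton labels. A new column has the form

$$\frac{w_s\mathbf q_s+w_t\mathbf q_t}{(w_s+w_t)\,g(\mathbf y_{st})}.$$

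The denominator is at most one, so both coefficients are at least $\tau$ by Lemma 5.2. The new support is therefore $E_s\cup E_t$. The nonzero entries are at least $\tau^{\max\{|E_s|,|E_t|\}}\ge\tau^{|E_s\cup E_t|-1}$. This proves (∗).

Now suppose that $l$ is initial, and let $I$ be the core of $\Lambda_l$. Before the reset, the labels in $I$ are pairwise comparable. So there is an $i\in I$ with $E_j\subset E_i$ for all $j\in I$. Put

$$\mathbf x=\sum_{j\in I}w_j^l\mathbf q_j^l,\qquad \bar{\mathbf x}=\mathbf x/h_k(\mathbf x).$$

Since $h_k(\mathbf x)\ge h_l(\mathbf x)=\sum_{j\in I}w_j^l$, we have

$$1-g(\bar{\mathbf x})\ \ge\ 1-\frac{g(\mathbf x)}{h_l(\mathbf x)}\ =\ \frac{\Gamma(I)}{\sum_{j\in I}w_j^l}\ \ge\ \frac\sigma2 . \tag{9}$$

The entries of $\mathbf Q_k^{-1}\bar{\mathbf x}$ lie in $[0,1]$ and vanish outside $E_i$. By (∗), it follows that

$$\mathbf q_i^l=\tau^{n-1}\bar{\mathbf x}+\mathbf x'\quad\text{for some }\mathbf x'\in\Lambda_k .$$

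Using sublinearity of $g$, the inequality $g(\mathbf x')\le h_k(\mathbf x')$, and (9), we obtain

$$h_k(\mathbf q_i^l)-1=h_k(\mathbf q_i^l)-g(\mathbf q_i^l)\ \ge\ \tau^{n-1}\bigl(1-g(\bar{\mathbf x})\bigr)\ \ge\ \tau^{n-1}\sigma/2 .$$

Finally, $w_i^l\ge\tau$ by Lemma 5.2, and the second assertion follows from (6). □

*Proof of Theorem 5.1.* Let $p$ be the number of initial indices other than 1. Since every $\zeta_k$ exceeds one, Lemma 5.3 gives $(1+\tau^n\sigma/2)^p<\zeta_1$. As $\ln(1+x)\ge x/2$ on $[0,1]$, we get $p\le4\ln\zeta_1/(\tau^n\sigma)$. The first assertion of Lemma 5.3 gives $N\le1+(p+1)n(n-1)\le n^2(p+1)$, and (8) follows. □

### The algorithm and its convergence

The complete procedure reads as follows.

```
algorithm conic_labelled(D, f, α, ε)
  span Λ by γ-extensions q_1, ..., q_n with labels {1}, ..., {n};
  P ← ∅;  T ← {Λ};
  loop
    for each cone in T do
      solve (2) to obtain λ, ζ and ω;
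      if f(ω) < α then return ω;
      if ζ > 1 then add the cone to P;
    end for
    if P = ∅ then return "D ⊂ C(α − ε)";
    remove from P a cone with the largest ζ, and compute its core;
    T ← the two labelled children given by (a)–(c);
  end loop
end.
```

We can now prove Theorem 5.4 and Corollary 5.5 of [7] for this algorithm without strict concavity. Only the assumptions of Section 2 are needed.

**Theorem 5.4.** *Let $\varepsilon=0$. If* conic_labelled *terminates, it solves (DC). If it does not, then $\min_Df=\alpha$, and the points $\boldsymbol\omega$ of the subdivided cones have an accumulation point that minimizes $f$ over $D$.*

*Proof.* Correctness on termination is clear. Suppose that the algorithm does not terminate. A binary tree of bounded depth is finite, so Theorem 5.1 shows that the gaps of the subdivided cones have infimum zero.

Suppose that some $\mathbf x\in D$ has $g(\mathbf x)>1$. Every cone containing $\mathbf x$ has $\zeta\ge\mathbf e\mathbf Q^{-1}\mathbf x\ge g(\mathbf x)$, so one such cone is stored at every selection. Every selected cone then has $\zeta\ge g(\mathbf x)$. By (3), its gap is at least $1-1/g(\mathbf x)>0$, a contradiction. Hence $D\subset C=C(\alpha)$.

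All gaps are positive, so $\Delta\to0$ along a subsequence of the subdivided cones. By (3), $g(\boldsymbol\omega)\to1$ along this subsequence. Any accumulation point $\boldsymbol\omega^0\in D$ of it lies on the boundary of $C$, and thus $f(\boldsymbol\omega^0)=\alpha$. □

**Corollary 5.5.** *Let $\varepsilon>0$. Then* conic_labelled *solves (DC) in finitely many iterations. The depth of its search tree is at most the right-hand side of (8) with*

$$\sigma=1-\max\{g(\mathbf x)\mid \mathbf x\in D,\ f(\mathbf x)\ge\alpha\}>0 .$$

*If $f$ is $L$-Lipschitz on $C$, then $\sigma\ge\varepsilon/(LR)$.*

*Proof.* The set $D\cap C(\alpha)$ is a nonempty compact subset of $C$. It misses the boundary of $C$, where $f=\gamma<\alpha$, so $\sigma>0$. By (3), every subdivided cone has $\Delta\ge\sigma$, and Theorem 5.1 applies. The last claim follows from (1). □

## 6 Depth of the tree under anchored ω-bisection

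The bound (8) is exponential in $n$. Much smaller bounds hold when a single edge accounts for a definite part of the gap. The *anchored* rule needs no labels. It splits at the point (4), where

$$s\in\arg\max_{j\in J}w_j,\qquad t\in\arg\max_{j\in J\setminus\{s\}}F_j,\qquad F_j=(w_s+w_j)\bigl(f(\mathbf y_{sj})-\gamma\bigr). \tag{10}$$

We call $\mathbf q_s$ the *anchor*. Its weight is at least $1/n$. By (1),

$$1-g(\mathbf y_{st})\ge F_t/(LR). \tag{11}$$

For $0<\psi\le1$, define

$$P(\psi)=\bigl\lceil\log_{3/2}\bigl(2(1+B)/\psi\bigr)\bigr\rceil,\qquad T(\psi)=n^2\bigl(P(\psi)+2\bigr).$$

**Lemma 6.1.** *Suppose that $1-g(\mathbf y^i)\ge\psi$ at the steps $i=k,\dots,l$ of a chain generated by the anchored rule. Then*

$$l-k+1\le T(\psi)\left(1+\frac{2n}{\psi}\ln\frac{\zeta_k}{\zeta_l}\right).$$

*Proof.* Write $T=T(\psi)$ and $P=P(\psi)$. It suffices to show that $\zeta_k/\zeta_{k+T}\ge1+\psi/n$ whenever $k+T\le l$. Applying this to $\lfloor(l-k)/T\rfloor$ consecutive blocks of steps, and using $\ln(1+\psi/n)\ge\psi/(2n)$, then gives the lemma.

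Suppose that the inequality fails, and let $h=h_k$. By (6) and the monotonicity of $\zeta_i$,

$$w_j^i\bigl(h(\mathbf q_j^i)-1\bigr)<\psi/n\qquad\text{for all }j\text{ and }k\le i\le k+T. \tag{12}$$

Consider the $T$ steps $k,\dots,k+T-1$. Call the columns of $\mathbf Q_k$ *old*, and the generators created in these steps *new*. A generator created at step $i$ satisfies

$$h(\operatorname{ext}(\mathbf y^i))\ge h_i(\operatorname{ext}(\mathbf y^i))=1/g(\mathbf y^i)\ge1+\psi. \tag{13}$$

By (12) and (13), every anchor is old.

At most $n$ steps replace an old generator. The remaining steps form at most $n+1$ runs of consecutive steps. Within a run, no old generator is removed.

Fix a run and a column that is replaced $p+1\ge2$ times in it. Let $\mathbf x_0,\dots,\mathbf x_p$ be the generators removed from this column, in order, and put $\bar{\mathbf x}_m=\mathbf x_m/h(\mathbf x_m)$. For $1\le m\le p$, let $\mathbf z_m$ be the anchor of the step that creates $\mathbf x_m$, and let $w_s,w_t$ be the weights at that step. Since $h(\mathbf z_m)=1$,

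$$\bar{\mathbf x}_m=(1-\beta_m)\mathbf z_m+\beta_m\bar{\mathbf x}_{m-1},\qquad \beta_m=\frac{w_t\,h(\mathbf x_{m-1})}{w_s+w_t\,h(\mathbf x_{m-1})}.$$

By (12), $w_th(\mathbf x_{m-1})<w_t+\psi/n\le2w_s$. Thus $0<\beta_m\le2/3$.

Let $\boldsymbol\pi$ be the vector of Lemma 3.2 at the step that removes $\mathbf x_p$, and put $d_m=1-\boldsymbol\pi\bar{\mathbf x}_m$. Every $\mathbf z_m$ is still a column at that step. So $\boldsymbol\pi\mathbf z_m\ge1$, and hence $d_m\le\beta_md_{m-1}$. Moreover $\boldsymbol\pi\mathbf x_p=1$, so (13) gives $d_p\ge\psi/(1+\psi)\ge\psi/2$. All the $d_m$ are therefore positive, and

$$\psi/2\le d_p\le(2/3)^pd_0\le(2/3)^p(1+B).$$

It follows that $p\le P$.

At most $n-1$ columns change during a run, so a run has at most $(n-1)(P+1)$ steps. Altogether $T\le n+(n^2-1)(P+1)<T$, a contradiction. □

### Functions with comparable curvature

Suppose that there are a positive semidefinite matrix $\mathbf H$ and a number $\nu\ge1$ such that

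$$f(\mathbf x)+\mathbf x^{\mathsf T}\mathbf H\mathbf x\ \text{ is concave and }\ f(\mathbf x)+\nu\,\mathbf x^{\mathsf T}\mathbf H\mathbf x\ \text{ is convex on } C\cap\Lambda. \tag{14}$$

This holds with $\nu=1$ if $f$ is quadratic on $\Lambda$, as in Section 4. It also holds if $f$ is strongly concave with a Lipschitz gradient. Put $\chi=\nu LR/(f(\mathbf 0)-\gamma)$, which is at least one by (1).

**Theorem 6.2.** *Assume (14), and let $0<\sigma\le1/2$. Every chain generated by the anchored rule whose gaps are all at least $\sigma$ has length at most*

$$17n^2\chi\;T\!\left(\frac{\sigma}{4n\chi}\right)\Bigl(\lceil\log_2(1/\sigma)\rceil+\ln\zeta_1\Bigr). \tag{15}$$

*For $\varepsilon>0$, the depth of the search tree is at most (15) with $\sigma=\min\{1/2,\ \varepsilon/(LR)\}$. For $\varepsilon=0$, the conclusions of Theorem 5.4 hold.*

*Proof.* Write $\|\mathbf x\|_{\mathbf H}^2=\mathbf x^{\mathsf T}\mathbf H\mathbf x$. Jensen's inequality for the concave function in (14), together with $w_s\ge w_j$, gives

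$$F_j\ge\frac{w_sw_j}{w_s+w_j}\|\mathbf q_j-\mathbf q_s\|_{\mathbf H}^2\ge\frac{w_j}2\|\mathbf q_j-\mathbf q_s\|_{\mathbf H}^2 . \tag{16}$$

The mean $\boldsymbol\eta$ minimizes the weighted sum of squared distances to the $\mathbf q_j$. Jensen's inequality for the convex function in (14), together with (1), therefore gives

$$\sum_jw_j\|\mathbf q_j-\mathbf q_s\|_{\mathbf H}^2\ge\sum_jw_j\|\mathbf q_j-\boldsymbol\eta\|_{\mathbf H}^2\ge\frac{f(\boldsymbol\eta)-\gamma}\nu\ge\frac{(f(\mathbf 0)-\gamma)\Delta}\nu .$$

By (10), (11) and (16), every step satisfies $1-g(\mathbf y^k)\ge\Delta_k/(2n\chi)$.

Let $m=\lceil\log_2(1/\sigma)\rceil$. Assign step $k$ to the smallest class $i\in\{1,\dots,m\}$ with $1-1/\zeta_k\ge2^{-i}$, or to class $m$ if there is no such $i$. Each class consists of consecutive steps. By (3) and $\sigma\ge2^{-m}$, we have $\Delta_k\ge2^{-i}$ throughout class $i$. So Lemma 6.1 applies to class $i$ with $\psi=2^{-i}/(2n\chi)\ge\sigma/(4n\chi)$.

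Write $T=T(\sigma/(4n\chi))$. Class 1 has at most $T(1+8n^2\chi\ln\zeta_1)$ steps. In a class $i\ge2$ we have $1-1/\zeta_k<2^{1-i}\le1/2$, and hence $0<\ln\zeta_k\le2^{2-i}$. Such a class has at most $T(1+16n^2\chi)$ steps. Summing over the classes gives (15).

The remaining claims follow as in Corollary 5.5 and Theorem 5.4, with (15) in place of (8). □

If $f(\mathbf 0)>\alpha$, the quantities $L$, $R$, $\chi$, $\zeta_1$ and $B$ can be kept bounded as $\varepsilon\downarrow0$. For a fixed instance of this kind satisfying (14), the depth is therefore $O(\log^2(1/\varepsilon))$.

### General functions with a positive tolerance

When $\varepsilon>0$, half of the tolerance can be spent on creating curvature. Let

$$\tilde f(\mathbf x)=f(\mathbf x)-\kappa\|\mathbf x\|^2,\qquad \kappa=\varepsilon/(2R^2).$$

The *perturbed anchored algorithm* uses $\tilde f$ in place of $f$ for the γ-extensions and in (10), but keeps the stopping test $f(\boldsymbol\omega)<\alpha$. Since $\tilde f$ is strictly concave, the same device also brings rule (5) within the scope of [7]. The point of the next theorem is the polynomial bound.

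**Theorem 6.3.** *Let $\varepsilon>0$, and let $f$ be any concave function as in Section 2 that is $L$-Lipschitz on $C$. The perturbed anchored algorithm solves (DC) with a search tree of depth at most*

$$T(\psi)\left(1+256\,n^2\Bigl(\frac{LR}\varepsilon\Bigr)^3\ln\zeta_1\right),\qquad \psi=\frac1{128n}\Bigl(\frac\varepsilon{LR}\Bigr)^3,$$

*unless it stops without any subdivision. Here $\zeta_1$, also in the definition of $B$, is the optimal value of its first linear program.*

*Proof.* The set $\tilde C=\{\mathbf x\in S\mid\tilde f(\mathbf x)\ge\gamma\}$ is a compact convex subset of $C$ with the origin in its interior, and $\tilde f=\gamma$ on its boundary. Since $\tilde C\subset C$, cones are discarded correctly. By (1), $\varepsilon\le f(\mathbf 0)-\gamma\le LR$. So $\tilde f$ is Lipschitz on $C$ with constant $L+2\kappa R\le2L$.

Consider a subdivided cone. We have $f\ge\alpha$ on the segment $[\mathbf 0,\boldsymbol\omega]$, and hence $\tilde f\ge\gamma+\varepsilon/2$ there. In particular $\boldsymbol\omega\in\tilde C$, so Section 3 and Lemma 6.1 apply with the gauge $\tilde g$ of $\tilde C$.

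Since $\boldsymbol\eta\in[\mathbf 0,\boldsymbol\omega]$ and $\tilde f(\mathbf q_s)=\gamma$, we have $\|\boldsymbol\eta-\mathbf q_s\|\ge\varepsilon/(4L)$. Thus

$$\sum_jw_j\|\mathbf q_j-\mathbf q_s\|^2\ge\|\boldsymbol\eta-\mathbf q_s\|^2\ge\varepsilon^2/(16L^2).$$

Inequality (16) holds for $\tilde f$ with $\mathbf H=\kappa\mathbf I$, so $F_t\ge\kappa\varepsilon^2/(32nL^2)$. Now (11), with $2L$ in place of $L$, gives $1-\tilde g(\mathbf y_{st})\ge\psi$ at every step. Lemma 6.1 completes the proof. □

## 7 Concluding remarks

Strict concavity cannot be dropped from the convergence theorem for rule (5), but it becomes unnecessary once the edge is selected by labels. The labelled rule uses the full γ-extensions of $f$, needs none of the constants $L$, $r$ and $R$, and covers zero tolerance.

Our bounds concern the depth of the search tree, and the number of cones may be exponential in the depth. We do not claim finite termination when $\varepsilon=0$ and $\min_Df=\alpha$. We also do not know whether some ω-bisection rule has depth polynomial in $n$ and $1/\varepsilon$ for all Lipschitz concave functions without a perturbation. The two new rules have not been tested numerically.
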